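# A Kink at the Origin Collapses Deep Minimum-Norm Bias-Free Text Classifiers under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU text classifiers have been observed to favor the tokens of one label, while tanh, GELU and SiLU classifiers do not. We identify a property of the activation that produces such a bias when all layers are learned, and show that the bias can prevent learning altogether. We study bias-free networks of depth $L\ge3$ and any width of at least two that sum token scores. Each instance has a noisy label, tokens from a fixed vocabulary, and one token that occurs nowhere else. The activation is Lipschitz, vanishes at zero, and has one-sided derivatives there that are not both zero. On any nontrivial well-specified task of this kind, the minimum-norm interpolating network is Bayes consistent at every depth if and only if the activation is differentiable at zero. For ReLU we compute the implicit regularizer exactly and find a sharp threshold. If the noise level $\eta$ satisfies $\eta(1-\eta)>2^{-L}$, then on large samples the network gives all test instances the same label. Gradient flow on ReLU networks shows this collapse at every positive noise level, from a small, generic, aligned initialization and under a spanning condition on the token counts.

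## 1 Introduction

A text classifier is often interpreted through the scores that it assigns to single tokens. One line of theory studies these scores at infinite width, where training is governed by a fixed neural tangent kernel (Jacot et al., 2018). Sun et al. (2023) used this kernel to relate token scores to token-label co-occurrence. They found a term in the ReLU kernel that is shared by all tokens, and called it a feature bias. In their experiments with a small readout initialization, ReLU networks weakened the tokens of one label, while tanh, GELU and SiLU networks did not. A second line studies networks of minimum parameter norm, in which every layer is learned.

It is natural to ask which property of an activation causes the bias, whether the bias survives feature learning, and how much harm it can do. The kernel does not settle this. In our data model, its shared term has no effect on the large-sample limit (Proposition 5.1).

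In this work we answer these questions for the token-level MLP of Sun et al. and its deeper versions. As an example, let each review contain *good* or *bad* with equal probability, along with a name that appears in no other review, and flip 15% of the labels. With one hidden layer and enough data, the minimum-norm GELU network learns the Bayes classifier. The minimum-norm ReLU network fits the same data, but gives *good* and *bad* asymptotically the same score, so its test accuracy is 50%. At depth ten, flipping 0.1% of the labels has the same effect.

Our contributions, under the assumptions of Section 3, are:

- **A classification of activations.** Differentiability at zero gives consistency on well-specified tasks at every depth. Any kink at zero gives a constant classifier at large depth (Theorems 4.2 and 4.4).
- **An exact solution for ReLU.** We find the norm needed to represent any token scores, and the sharp threshold $\eta(1-\eta)=2^{-L}$ (Theorems 4.7 and 4.8). The threshold also holds in a high-dimensional Gaussian patch model (Corollary 4.9).
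- **Collapse under gradient flow.** From a small aligned initialization, ReLU networks collapse at every positive noise level, under spanning and genericity conditions (Theorem 4.10).

## 2 Related Work

**Overfitting noisy labels.** Interpolation is called benign when the test error is near-optimal, and catastrophic when it is trivial (Mallinar et al., 2022). Benign overfitting is known for two-layer networks (Frei et al., 2023), for two-layer convolutional networks on signal and noise patches (Cao et al., 2022; Kou et al., 2023), and for deep linear networks (Chatterji and Long, 2023). Shamir (2022) showed that linear maximum-margin classifiers with nearly orthogonal nuisance features minimize a squared hinge loss. Our data model is a token version of his, and Theorem 4.2 gives his limit for deep nonlinear networks.

Kornowski et al. (2023) studied two-layer networks with a constant target. They used the idea of fitting one class by a constant and memorizing the other, and showed that bias-free networks can overfit catastrophically. Here every global optimum fails, on tasks that the same architecture solves with another activation.

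**Representation costs.** Penalties with exponent $2/L$ are familiar from deep linear networks (Dai et al., 2021). Ergen and Pilanci (2021) solved parallel ReLU architectures on whitened data. Our closest technical predecessor is the analysis of binary neural collapse by Súkeník et al. (2023). They treat a ReLU layer on two inputs as a linear map and track two singular values, and our proof of Lemma 4.6 follows that idea.

**Activations and dynamics.** Liu et al. (2026) separate smooth activations from ReLU through approximation rates. In our separation, both networks can represent the Bayes classifier. Rescaled activations and their limits at the origin also appear in Nakhleh and Nowak (2026). Our dynamical analysis uses aligned initialization (Saxe et al., 2014) and norm conservation (Du et al., 2018). Its first phase is a competition between paths, like the one studied in linear networks by Shi et al. (2022).

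## 3 Analysis

**Model Description.** Fix $L\ge3$, and put $k=L-2$ and $n=L-1$. Token $e$ has an embedding $u_e\in\mathbb R^d$ and a score
$$s_e=h(u_e),\qquad h(u)=W_n\,\phi(W_k\cdots\phi(W_1u)).$$
Here $W_1,\dots,W_k\in\mathbb R^{d\times d}$ and $W_n\in\mathbb R^{1\times d}$. The width $d\ge2$ may depend arbitrarily on the sample size. The score of an instance is the sum of its token scores. Up to scale factors, $L=3$ is the MLP of Sun et al. (2023).

**Activations.** We assume that $\phi$ is Lipschitz, that $\phi(0)=0$, and that its one-sided derivatives at zero exist and are not both zero. Replacing $\phi(z)$ by $\pm\phi(\pm z)$ only changes signs of weights, so we may take
$$\phi'(0+)=\beta>0,\qquad \phi'(0-)=\alpha\beta,\qquad -1\le\alpha\le1.$$
Then $\alpha=1$ for tanh, GELU and SiLU, $0<\alpha<1$ for leaky ReLU, and $\alpha=0$ for ReLU. We say that $\phi$ has a *kink* if $\alpha<1$.

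**Data.** There are $K$ common tokens. Their count vector $x\in\mathbb N^K$ and the label $y\in\{\pm1\}$ follow a fixed law $P$, under which $x$ has finite support $\mathcal X$. Write $p(x)=P(y=1\mid x)$. We assume:

1. The noise level $\eta=\min_{x\in\mathcal X}\min\{p(x),1-p(x)\}$ is positive.
2. Some $w^0$ satisfies $w^0\cdot x=1$ on $\mathcal X$. This holds if instances have a fixed length or one end-of-text token.
3. Each instance also contains one *private token*, which occurs in no other instance.

Let $\mathcal F$ be the space of linear functions on $\mathcal X$. It contains the constants by assumption 2. The task is *well specified* if $2p-1\in\mathcal F$.

**Training.** Given $m$ independent instances with scores $F_i$, we solve
$$\min\ \|\theta\|^2:=\sum_e|u_e|^2+\sum_{l=1}^n\|W_l\|_F^2\quad\text{subject to }y_iF_i\ge1\text{ for all }i.\tag{1}$$
For ReLU, this is the limit of logistic training with vanishing weight decay (Wei et al., 2019). An unseen token has embedding zero, so a solution gives a test instance the score $f_m(x)=\sum_{e\le K}x_es_e$.

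All statements hold for every choice of solutions. Unless stated otherwise, limits are almost sure as $m\to\infty$, with $P$, $\phi$ and $L$ fixed.

Our approach has three steps: 1) reduce the network to two numbers, its largest positive and negative gains; 2) bound the possible pairs of gains; 3) solve the resulting problem in $\mathcal F$.

## 4 Interpreting Activation Functions

We treat differentiable activations, kinked activations and ReLU in turn. Proofs are in Appendix A, and Table 1 summarizes the results.

**Notation.** Let $\sigma_\alpha(z)=z$ for $z\ge0$ and $\sigma_\alpha(z)=\alpha z$ otherwise. A network with activation $\sigma_\alpha$ and all $\|W_l\|_F\le1$ has *gains*
$$g_\pm=\max_{|u|\le1}\,\pm h(u)\in[0,1].$$
Let $G$ be the closure of the set of these pairs over all widths. Define
$$A_\pm(f)=\mathbb E\big[\mathbf 1\{y=\pm1\}(1-yf(x))_+^2\big],\qquad J(f)=A_+(f)^{1/L}+A_-(f)^{1/L}.$$
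We write $s^+$ and $s^-$ for the positive and negative parts of a vector, and use $0/0=0$.

**Lemma 4.1.** *For large $m$, problem (1) has a solution, and the sequence $f_m$ is bounded. For each limit point $f$ there is $(g_+,g_-)\in G$ such that*
$$\frac{A_+(f)}{g_+^2}+\frac{A_-(f)}{g_-^2}\le J(f')^L\qquad\text{for all }f'\in\mathcal F.\tag{2}$$
*If $\alpha=1$, the right side can be replaced by $A_+(f')+A_-(f')$.*

The reason is that private tokens dominate the norm, and almost all of them have vanishing preactivations. Only the two slopes of $\phi$ at zero remain.

### 4.1 Differentiable Activations

**Theorem 4.2.** *If $\alpha=1$, every limit point of $f_m$ minimizes $A_++A_-$ over $\mathcal F$. On a well-specified task, $f_m\to2p-1$ and the test error converges to the Bayes error.*

### 4.2 Kinked Activations

A kinked network can have gain one for either sign. It cannot have large gains for both.

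**Lemma 4.3.** *Let $\alpha<1$ and $q=1-\frac18\big(1-\max\{\alpha,0\}^2\big)<1$. Every pair in $G$ satisfies $(g_+g_-)^2\le q^{L-2}$.*

**Theorem 4.4.** *If $\alpha<1$, every limit point $f$ of $f_m$ satisfies*
$$\min\big\{P(f(x)\ge0),\ P(f(x)\le0)\big\}\le\frac2\eta\,q^{(L-2)/2}.$$
*If the right side is below $\min_{x\in\mathcal X}P(x)$, then for all large $m$ the network gives every test instance the same label.*

Together, the two theorems classify the activations of Section 3.

**Corollary 4.5.** *Fix a well-specified task on which $2p-1$ takes both positive and negative values. The solutions of (1) are Bayes consistent at every depth $L\ge3$ if and only if $\phi$ is differentiable at zero.*

Thus a leaky ReLU of slope $0.99$ fails at large depth, while any activation in our class that rounds off the ReLU corner with nonzero slope at the origin succeeds at every depth.

### 4.3 ReLU

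**Lemma 4.6.** *If $\alpha=0$, every pair in $G$ satisfies $g_+^{2/n}+g_-^{2/n}\le1$.*

**Theorem 4.7.** *For ReLU, any finite vocabulary and any $d\ge2$, the least value of $\|\theta\|^2$ among networks with token scores $s$ is*
$$L\big(|s^+|^{2/L}+|s^-|^{2/L}\big).$$

This identity needs no assumption on the data. The two signs are paid for separately, and each price is concave in the size of the scores. The network therefore saves norm by memorizing with one sign only.

**Theorem 4.8.** *If $\alpha=0$, every limit point of $f_m$ minimizes $J$ over $\mathcal F$. Moreover:*

*(a) If $\eta(1-\eta)>2^{-L}$, every limit point is the constant $+1$ or $-1$, and this constant is a most frequent label.*

*(b) Suppose $y$ is obtained from a balanced $\pm1$-valued function $y^*\in\mathcal F$ by independent flips of probability $\eta$. If $\eta(1-\eta)<2^{-L}$, then $f_m\to(1-2\eta)y^*$.*

For the tasks in (b), the limiting test error jumps from $\eta$ to $1/2$ at the threshold. Above it, the common tokens supply a default label, and the other class is memorized through private tokens. This happens even when $P$ is symmetric in the two labels.

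The same transition occurs in a strong-signal version of the patch model of Cao et al. (2022) and Kou et al. (2023). An instance is a pair of patches $(y^*\mu,\xi)$. Here $y^*$ is a uniform sign, $\mu\in\mathbb R^{D+1}$ is a unit vector, and $\xi\sim\mathcal N(0,I/D)$ on $\mu^\perp$. The label is $y^*$, flipped with probability $\eta\in(0,1/2)$. A ReLU network applies $h(\sigma_0(E\,\cdot))$ to each patch and adds the results. In (1), $\|E\|_F^2$ replaces the embedding norm.

**Corollary 4.9.** *In this model, let $d\ge4$, $m\to\infty$ and $D/m\to\infty$. The test error with respect to $y^*$ tends in probability to $0$ if $\eta(1-\eta)<2^{-L}$, and to $1/2$ if $\eta(1-\eta)>2^{-L}$.*

| Activation | $\alpha$ | Limit points of the test score |
|---|---|---|
| tanh, GELU, SiLU | $1$ | minimize $A_++A_-$ |
| any kink | $<1$ | have one sign, except with probability at most $2q^{(L-2)/2}/\eta$ |
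| ReLU | $0$ | minimize $A_+^{1/L}+A_-^{1/L}$; constant if $\eta(1-\eta)>2^{-L}$ |

*Table 1: Solutions of (1) in the setting of Section 3.*

### 4.4 Learning Dynamics

We now train a ReLU network by gradient flow on $\mathcal L=\frac1m\sum_i\log(1+e^{-y_iF_i})$, without weight decay. Let $\omega(e,i)$ count token $e$ in instance $i$, and put
$$r_i=(1+e^{y_iF_i})^{-1},\qquad c_e=\frac1m\sum_iy_ir_i\,\omega(e,i).$$

Fix a unit vector $b_0$. In each hidden layer, fix nonnegative unit vectors $b_l^\pm$ whose supports partition the neurons. An *aligned* network has $u_e=z_eb_0$ and
$$W_1=(a_+b_1^+-a_-b_1^-)b_0^\top,\qquad W_l=\sum_\pm a_\pm b_l^\pm(b_{l-1}^\pm)^\top,\qquad W_n^\top=a_+b_k^+-a_-b_k^-,$$
for $2\le l\le k$ and $a_\pm>0$. Its scores are $s_e=a_\pm^nz_e$ when $\pm z_e\ge0$. If $a_+=a_-$, the map $h$ is exactly linear.

When no $z_e$ is zero, backpropagation with $\sigma_0'(0)=0$ preserves this form and gives
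$$\dot z_e=\gamma_ec_e,\qquad \dot a_\pm=a_\pm^{n-1}\sum_{e:\,\pm z_e>0}c_ez_e,\tag{3}$$
with $\gamma_e=a_\pm^n$ for $\pm z_e>0$. At $z_e=0$ we allow any $\gamma_e$ between $a_+^n$ and $a_-^n$. This makes (3) the Clarke gradient flow of the loss on aligned networks. We start from $z=0$ and $a_\pm=\varepsilon\delta_\pm$, with $\delta_\pm>0$.

**Theorem 4.10.** *Suppose that $\mathcal X$ spans $\mathbb R^K$. Almost surely, the following holds for all large $m$. If*
$$\delta_+^k|c(0)^+|>\delta_-^k|c(0)^-|$$
*and $\varepsilon$ is small enough, depending on the sample and on $\delta_\pm$, then every solution of (3) satisfies*
$$\mathcal L(t)\to0,\qquad \sum_{e\le K}x_es_e(t)\to-\infty\quad\text{for every }x\in\mathcal X.$$
*Under the reverse inequality, all test scores tend to $+\infty$.*

There is no noise threshold here. The flow collapses even when the global optimum of (1) is Bayes consistent.

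## 5 Discussion

Two nearby ReLU models do not collapse.

**Proposition 5.1.** *The conclusions of Theorem 4.2 hold for both models below, where the test score includes the score of the unseen token:*

*(a) the minimum-norm classifier for the token kernel $\rho I+\mu\mathbf 1\mathbf 1^\top$ of Sun et al. (2023), with $\rho>0$ and $\mu\ge0$;*

*(b) problem (1) for a ReLU network with a penalized bias vector in its first hidden layer.*

By (a), the collapse is distinct from the shared term in the kernel. It arises because the network can choose its own gains for the two signs. By (b), there is a second remedy besides smoothing the activation: a bias vector can move the private tokens away from the kink.

## 6 Conclusions

For bias-free token-sum networks at minimum norm, on well-specified noisy data with private tokens, consistency at all depths is decided by differentiability of the activation at a single point. For ReLU, the noise that can be tolerated roughly halves with each added layer. The cause is a regularizer that charges separately, and concavely, for positive and negative scores.

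## Limitations

The statistical results are asymptotic and give no rates. Depth and the required margin stay fixed as $m$ grows, and we make no claim about other orders of limits. The exact threshold is proved only for $\alpha=0$. Theorem 4.10 concerns aligned initialization and the flow (3), and does not cover independent Gaussian weights or adaptive optimizers. It therefore does not derive the training curves of Sun et al. (2023). We do not treat attention, normalization or residual connections, and we report no experiments.

## A Proofs

We work on the almost sure event that the empirical frequency of each pair $(x,y)$ tends to $P(x,y)>0$. Put $\Pi=\prod_{l=1}^n\|W_l\|_F$. The AM–GM inequality gives
$$\Pi^2\sum_e|u_e|^2\le(\|\theta\|^2/L)^L.\tag{4}$$

### A.1 Reduction to Gains

**Proof of Lemma 4.1.** Let $N_m=L(m\beta^{-2k})^{1/L}$.

*Upper bound.* A *path* uses one embedding coordinate and one neuron per layer, with all $n$ weights equal to $t$. On the input $b/(\beta^kt^n)$, with $b\ge0$ bounded, its preactivations are $O(1/t)$. Its output is therefore $(1+o(1))b$ as $t\to\infty$, uniformly in $b$. By the intermediate value theorem, it realizes any bounded score $\xi\ge0$ with an input of size at most $(1+o(1))\xi/(\beta^kt^n)$.

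Consider a family of bounded nonnegative scores with $\sum\xi^2\le Bm$, for a fixed $B>0$. Taking $t^{2L}=Bm\beta^{-2k}$ realizes them with squared norm at most
$$(L+o(1))t^2=(B^{1/L}+o(1))N_m.$$
Negating the last weight gives nonpositive scores. If $\alpha=1$, the estimate also holds for $b<0$, so one path carries both signs.

Given $f'(x)=w\cdot x$, assign scores $w$ to the common tokens and $y_i(1-y_if'(x_i))_+$ to private token $i$. All constraints hold. Realize the two signs on two disjoint paths, with any $B_\pm>A_\pm(f')$. So (1) is feasible, and it has a solution $\theta_m$ by compactness. Letting $B_\pm$ decrease gives
$$\limsup_m\|\theta_m\|^2/N_m\le J(f').\tag{5}$$
If $\alpha=1$, a single path gives the bound $(A_+(f')+A_-(f'))^{1/L}$.

*Lower bound.* Put $T=m^{1/(2L)}$, so that $\|\theta_m\|=O(T)$. Call a token *light* if $|u_e|\le T^{-k-1/2}$. At most $O(T^{2k+3})=O(m/T)$ tokens are not light.

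Since $\phi$ is Lipschitz and $\phi(0)=0$, each preactivation vector of a light token has norm $O(T^{-1/2})$. On this range, $|\phi(z)-\beta\sigma_\alpha(z)|\le o(1)|z|$. Let $h_0$ be the network with the same weights and activation $\beta\sigma_\alpha$. Replacing the activations one layer at a time gives
$$|h(u_e)-h_0(u_e)|\le o(1)\,\Pi|u_e|,$$
uniformly over light tokens and widths.

Feasibility gives $\Pi>0$. Let $g^m_\pm$ be the gains of the matrices $W_l/\|W_l\|_F$, so that $\pm h_0(u)\le\beta^k\Pi g_\pm^m|u|$. Fix $\delta>0$. For large $m$, every instance with a light private token $u_i$ satisfies
$$(1-y_if_m(x_i))_+\le(g^m_{y_i}+\delta)\,\beta^k\Pi|u_i|.$$
Each pair $(x,y)$ has $(P(x,y)+o(1))m$ such instances. Squaring, summing and using (4), we obtain
$$(1-o(1))\sum_\pm\frac{A_\pm(f_m)}{(g_\pm^m+\delta)^2}\le\big(\|\theta_m\|^2/N_m\big)^L.$$
Thus $A_+(f_m)+A_-(f_m)$ is bounded. Both labels have positive probability at every $x$, so $f_m$ is bounded. Pass to a subsequence along which $f_m\to f$ and the gains converge. Apply (5) and let $\delta\downarrow0$. ∎

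**Proof of Theorem 4.2.** Since $g_\pm\le1$, Lemma 4.1 gives the first claim. For $0<p<1$, the function $p(1-f)_+^2+(1-p)(1+f)_+^2$ has the unique minimizer $f=2p-1$. This gives the second. ∎

### A.2 Kinked Activations

**Proof of Lemma 4.3.** For a pair of vectors $(a,b)$, define
$$\Lambda_\pm=\tfrac12\big(|a||b|\pm\langle a,b\rangle\big),\qquad Q=|a||b|\Lambda_-=\Lambda_+\Lambda_-+\Lambda_-^2.$$
Follow the two inputs that attain the gains through the network. At the input, $Q\le1$. At the output, the pair is $(g_+,-g_-)$ and $Q=(g_+g_-)^2$.

Since $4\Lambda_-=\inf_{t>0}|ta-b/t|^2$, a positively homogeneous 1-Lipschitz map increases none of $|a|$, $|b|$ and $\Lambda_-$. This applies to each $W_l$ and to $\sigma_\alpha$. It remains to show that each of the $k$ hidden layers multiplies $Q$ by at most $q$.

Use primes for the quantities after the layer's matrix $W$. If $Wa$ or $Wb$ is zero, then $Q'=0$. Otherwise let $-\tau$ be the cosine between them. The number $4\Lambda_+\Lambda_-$ is the squared area spanned by the pair. A matrix with $\|W\|_F\le1$ multiplies areas by at most $1/2$, so
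$$Q\ge4\Lambda_+'\Lambda_-'+\Lambda_-'^2=\tfrac12(5-3\tau)\,Q'.$$
If $\tau\le3/4$, then $Q'\le\frac8{11}Q\le qQ$.

If $\tau>3/4$, the activation contracts $Q$ instead. By homogeneity, we may rescale $Wa$ and $Wb$ to unit vectors $v$ and $w$.

- If $\alpha\le0$, their images are nonnegative. So $\Lambda_-$ falls from at least $7/8$ to at most $1/2$, and $4/7\le q$.
- If $\alpha>0$, we use $\tau=-\langle v,w\rangle\le|v^-|+|w^-|$ to get
$$|\sigma_\alpha(v)||\sigma_\alpha(w)|\le1-\tfrac{1-\alpha^2}2\big(|v^-|^2+|w^-|^2\big)\le1-\tfrac{1-\alpha^2}4\tau^2\le q.\qquad∎$$

**Proof of Theorem 4.4.** The constants satisfy $J(\mp1)^L=4P(y=\pm1)$, so the left side of (2) is at most $2$. Suppose $g_-\le g_+$; the other case is symmetric. Then
$$\eta\,P(f\ge0)\le A_-(f)\le2g_-^2\le2g_+g_-\le2q^{k/2}.$$
If the stated bound is below $\min_xP(x)$, every limit point has a strict constant sign. Since $f_m$ is bounded, $f_m$ has a constant sign for all large $m$. ∎

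Corollary 4.5 follows, because a constant classifier is not Bayes optimal when $2p-1$ takes both signs.

### A.3 ReLU

**Proof of Lemma 4.6.** We start with a splitting fact. If $\langle a,b\rangle\ge0$, then for every $w$ there are $w'$ and $w''$ with $|w'|^2+|w''|^2\le|w|^2$ and
$$\langle w',v\rangle=\langle w,v\rangle_+,\qquad\langle w'',v\rangle=(-\langle w,v\rangle)_+\qquad\text{for }v\in\{a,b\}.$$
This is trivial unless the two inner products have strictly opposite signs, say $\langle w,a\rangle=\lambda>0$ and $\langle w,b\rangle=-\mu<0$. In that case $a$ and $b$ are independent, and the dual basis of their span has $\langle a^*,b^*\rangle\le0$. The projection of $w$ onto the span is $\lambda a^*-\mu b^*$, so $w'=\lambda a^*$ and $w''=\mu b^*$ work.

Let $u_1,u_2$ attain the two gains. From the second layer on, the two incoming vectors are nonnegative. Applying the fact to each row replaces each layer $2\le l\le k$, on these two vectors, by a linear map $M_l$ with $\|M_l\|_F\le1$. Replace the readout by the matrix $M_n$ with rows $w'$ and $w''$. The outputs are now $(g_+,0)$ and $(0,g_-)$.

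If $\langle u_1,u_2\rangle\ge0$, treat the first layer in the same way. Otherwise, let $M_1$ have columns $\sigma_0(W_1u_1)$ and $\sigma_0(W_1u_2)$, and use the standard basis of $\mathbb R^2$ as inputs. A row $(\lambda,\mu)$ of $M_1$, coming from a row $w$ of $W_1$, satisfies
$$\lambda^2+\mu^2=\langle w,\lambda u_1+\mu u_2\rangle\le|w|\sqrt{\lambda^2+\mu^2}.$$
So $\|M_1\|_F\le1$ in this case too.

Let $\lambda_l\ge\mu_l$ be the two largest singular values of $M_l$. Put $X=\prod_l\lambda_l^{2/n}$ and $Y=\prod_l\mu_l^{2/n}$. By AM–GM, $X+Y\le1$. Let $x\ge y$ be the numbers $g_\pm^{2/n}$. Comparing lengths and areas under $M_n\cdots M_1$ gives $x\le X$ and $xy\le XY$.

If $x\le Y$, then $x+y\le X+Y$. Otherwise $(X-x)(x-Y)\ge0$, which gives $x+y\le x+XY/x\le X+Y$. ∎

By Hölder's inequality and Lemma 4.6, all $B_\pm\ge0$ satisfy
$$\sum_\pm B_\pm^{1/L}\le\Big(\sum_\pm B_\pm/g_\pm^2\Big)^{1/L}.\tag{6}$$

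**Proof of Theorem 4.7.** Assume $s\ne0$. The gains of the normalized matrices satisfy $\pm s_e\le g_\pm\Pi|u_e|$. Hence $\sum_\pm|s^\pm|^2/g_\pm^2\le\Pi^2\sum_e|u_e|^2$, and (4) and (6) give the lower bound. Two paths with weights $t_\pm=|s^\pm|^{1/L}$ attain it. ∎

**Proof of Theorem 4.8.** The first claim follows from (2) and (6). We now minimize $J$ over all real functions on $\mathcal X$, and find that in cases (a) and (b) the minimizers lie in $\mathcal F$. Minimizers exist and satisfy $|f|\le1$, since clipping any other function strictly decreases $J$.

*Step 1: two inputs.* Let the input be a sign $y^*$ with $P(y^*=1)=\lambda$, flipped with probability $\eta<1/2$ to give $y$. Write $J_\lambda(b)$ for the objective at the scores $b=(b_+,b_-)$, and put $\nu=\eta(1-\eta)$. We claim that every minimizer of $J_{1/2}$ is one of
$$b=\pm(1,1),\ \text{with value }2^{1/L},\qquad b=(1-2\eta)(1,-1),\ \text{with value }2(2\nu)^{1/L}.\tag{7}$$

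A minimizer with $A_+A_-=0$ is $\pm(1,1)$. Any other minimizer is stationary for the convex function $\rho A_++A_-$, for some $\rho=e^t$. It therefore lies on the curve
$$b_\pm=\frac{\rho p_\pm-(1-p_\pm)}{\rho p_\pm+(1-p_\pm)},\qquad p_+=1-\eta,\quad p_-=\eta.$$
Put $\chi=1/\nu-3>1$ and $\Delta=\rho+\nu(1-\rho)^2$. On the curve,
$$A_+=\frac{2\nu^2(1+2\rho+\chi\rho^2)}{\Delta^2},\qquad A_-=\frac{2\nu^2\rho^2(\chi+2\rho+\rho^2)}{\Delta^2}.$$
Let $\psi(t)=\log(A_-/A_+)$ and $H=e^t+e^{-t}$. Then $\psi(0)=0$ and
$$\psi'(t)=2-2(\chi-1)\,\frac{\chi+1+H}{(\chi-1)^2+4+2(\chi+1)H+\chi H^2}.$$
The derivative of the last fraction in $H$ has numerator
$$(\chi-1)^2+4-2(\chi+1)^2-2\chi(\chi+1)H-\chi H^2<0.$$
So $\psi$ is strictly convex on $[0,\infty)$.

Along the curve, $A_+'<0$ and $\rho A_+'+A_-'=0$. Hence $dJ_{1/2}/dt$ has the sign of $t-\frac nL\psi(t)$. This function is strictly concave on $[0,\infty)$ and vanishes at zero. Any positive zero of it is thus a strict local maximum of $J_{1/2}$ along the curve. No minimizer has $t>0$, and by symmetry none has $t<0$. This proves (7). The constants win if $\nu>2^{-L}$ and lose if $\nu<2^{-L}$.

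*Step 2: part (b).* By Jensen's inequality, replacing a minimizer $f$ by $\mathbb E[f\mid y^*]$ would strictly decrease $J$ unless $f$ is a function of $y^*$. Step 1 then gives $f=(1-2\eta)y^*$.

*Step 3: part (a).* Decrease $\eta$ slightly, so that $\eta<p(x)<1-\eta$ and still $\nu>2^{-L}$. We can generate $y$ by drawing a sign $y^*$ with
$$P(y^*=1\mid x)=\frac{p(x)-\eta}{1-2\eta}$$
and flipping it with probability $\eta$. By symmetry, assume $\lambda=P(y^*=1)\in(0,1/2]$.

Let $f$ be a minimizer and $b_\pm=\mathbb E[f\mid y^*=\pm1]$. Jensen's inequality gives $J(f)\ge J_\lambda(b)$. For fixed $b$, both $A_\pm$ are affine in $\lambda$, and $(A_+^{1/L}+A_-^{1/L})^L$ is concave in $(A_+,A_-)$. Step 1 gives $J_{1/2}^L\ge2$, and subadditivity of $r\mapsto r^{2/L}$ gives $J_0^L\ge4\eta$. Therefore
$$J(f)^L\ge2\lambda J_{1/2}(b)^L+(1-2\lambda)J_0(b)^L\ge4\lambda+4\eta(1-2\lambda)=4P(y=1).$$
The constant $-1$ attains this value, so equality holds throughout. Step 1 forces $b=\pm(1,1)$, and $|f|\le1$ then forces $f\equiv\pm1$. Comparing $J(1)$ and $J(-1)$ selects a most frequent label. ∎

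**Proof of Corollary 4.9.** The Gram matrix of $\xi_1,\dots,\xi_m$ tends to the identity in operator norm, in probability, since $D/m\to\infty$. So the vectors $u_i=\sigma_0(E\xi_i)$ satisfy $\sum_i|u_i|^2\le(1+o(1))\|E\|_F^2$. The lower bound in Lemma 4.1 then applies to $f_m(y^*)=h(\sigma_0(y^*E\mu))$.

For the upper bound, two rows of $E$ in the span of the $\xi_i$ realize the nonnegative inputs of the two paths, at $1+o(1)$ times their cost. Two more rows, $\mu$ and $-\mu$, detect the signals. Each feeds the path of the required sign through a bounded weight, at cost $O(1)$.

The proof of Theorem 4.8 thus applies to $f_m$. A fresh noise patch has mean squared score at most $\Pi^2\|E\|_F^2/D=O(m/D)\to0$, so it does not affect the limiting prediction. ∎

### A.4 Learning Dynamics

**Proof of Theorem 4.10.** Take $m$ so large that each pair $(x,y)$ occurs at least $mP(x,y)/2$ times. Constants $C$ depend only on $P$ and $L$. Write $f$ for the current test score.

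*Basic estimates.* From (3), for almost every $t$,
$$a_\pm^2=\varepsilon^2\delta_\pm^2+|z^\pm|^2,\qquad-\dot{\mathcal L}=V^2:=|\dot z|^2+n(\dot a_+^2+\dot a_-^2).\tag{8}$$
Here we use that $\dot z_e=\dot s_e=0$ almost everywhere on $\{t:z_e(t)=0\}$. Since $\int V^2\le\log2$, solutions exist for all time. By (8), $|z_e|^L\le|s_e|$.

Private token $i$ has $y_iz_i>0$ for $t>0$, and $\frac d{dt}|z_i|=a_{y_i}^nr_i/m$. Private tokens with the same $(x,y)$ solve the same scalar equation, so they stay equal. Let $Y_\pm\le a_\pm$ be the norm of the private coordinates with label $\pm1$. Both norms are nondecreasing. Put
$$R=\frac1m\sum_ir_i,\qquad M=\log(1/\mathcal L)>0,\qquad S_\pm=a_\pm^L/\sqrt m.$$

Each instance loss satisfies $\ell_i\le C\mathcal L\le C$. Since $r_i=1-e^{-\ell_i}$ and $e^{-y_iF_i}=e^{\ell_i}-1$, we get
$$\mathcal L\le CR,\qquad r_i\le CR,\qquad y_iF_i\ge M-C.$$
The score of private token $i$ has size at most $CS_{y_i}$. Every $x$ occurs with both labels, so
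$$M-C-CS_+\le f(x)\le-M+C+CS_-.\tag{9}$$

*Step 1: the positive path escapes first.* We show that for small $\varepsilon$ there is a time $t_0$ with $Y_+^L=\sqrt m$ and $a_-\le1$.

Rescale by $z=\varepsilon\tilde z$, $a_\pm=\varepsilon\tilde a_\pm$ and $\tau=\varepsilon^kt$. While the rescaled variables are bounded, $c=c(0)+O(\varepsilon^L)$. Tokens with $c_e(0)\ne0$ then keep that sign, and the others have $\tilde z_e=O(\varepsilon^L)$ for bounded $\tau$. Consider
$$\zeta_\pm'=|c(0)^\pm|\,(\delta_\pm^2+\zeta_\pm^2)^{n/2},\qquad\zeta_\pm(0)=0.$$
Since $n\ge2$, these solutions blow up at the finite times
$$T_\pm=\frac1{\delta_\pm^k|c(0)^\pm|}\int_0^\infty(1+r^2)^{-n/2}\,dr,$$
and $T_+<T_-$. By Grönwall's inequality, $\tilde z^\pm\to\zeta_\pm c(0)^\pm/|c(0)^\pm|$ as $\varepsilon\to0$, uniformly on compact subsets of $[0,T_+)$.

The function $\zeta_-$ is bounded on $[0,T_+]$. Also $|d\tilde a_-/d\tau|\le C\tilde a_-^n$ always holds, since $|c|\le C$. So there is $\tau_*>0$, independent of $\varepsilon$, such that $a_-=O(\varepsilon)\le1$ for $\tau\le T_++\tau_*$ and small $\varepsilon$.

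Suppose $Y_+^L<\sqrt m$ throughout this interval. All token scores are at least $-1$, and (9) gives $f\le C$. Every common token occurs in some $x$, so common tokens have $|z_e|^L\le|s_e|\le C$. Thus $a_+$ is bounded independently of $\varepsilon$, and $r_i\ge r_*$ for some $r_*>0$ independent of $\varepsilon$. A positive private token then satisfies
$$d\tilde z_i/d\tau\ge(r_*/m)\,\tilde z_i^n.$$
Recall that $\zeta_+\to\infty$ at $T_+$. For small $\varepsilon$, the token therefore reaches, before $T_+$, a value from which this inequality blows up within time $\tau_*$. This contradiction gives $t_0$.

*Step 2: the negative path never catches up.* Fix $\kappa\in(0,1)$, to be chosen in terms of $P$ and $L$, and take $m$ large in terms of $\kappa$. For $t\ge t_0$ we have $a_+\ge m^{1/(2L)}$, so $S_+\ge1$ and $a_-(t_0)<\kappa a_+(t_0)$. Work on the maximal interval starting at $t_0$ on which $a_-\le\kappa a_+$.

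Let $s^*$ equal $-w^0$ on common tokens, $2$ on positive private tokens and $0$ on negative private tokens. These scores give every instance margin one, so $R=c\cdot s^*$. By (3) and the Cauchy–Schwarz inequality,
$$a_-^nR\le\big(|w^0|+2\sqrt m\,\kappa^n\big)V\le3\sqrt m\,\kappa^nV.$$
We also have $\dot M\ge V^2/(CR)$, $\dot Y_-\le Ca_-^nR/\sqrt m$ and $|\dot a_-|\le V$. Combining these,
$$\frac d{dt}Y_-^L\le\frac{Ca_-^{2n}R}{\sqrt m}\le C\sqrt m\,\kappa^{2n}\dot M,\qquad\frac d{dt}a_-^L\le La_-^nV\le C\sqrt m\,\kappa^n\dot M.$$
Integration from $t_0$ gives
$$Y_-^L\le1+C\sqrt m\,\kappa^{2n}M,\qquad a_-^L\le1+C\sqrt m\,\kappa^nM.\tag{10}$$

By (9), $M\le CS_+$ and $|f|\le CS_+$. Since $\mathcal X$ spans $\mathbb R^K$, common tokens satisfy $|z_e|^L\le|s_e|\le CS_+$. Substituting this and the first bound of (10) into (8) gives
$$a_-\le C\big(m^{-1/(2L)}+\kappa^{2n/L}\big)a_+.$$
As $2n/L>1$, the right side is at most $\kappa a_+/2$ for small $\kappa$ and large $m$. The interval is therefore $[t_0,\infty)$.

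*Step 3: the limit.* The private coordinates alone give
$$-\dot{\mathcal L}\ge(\varepsilon\min\{\delta_+,\delta_-\})^{2n}\mathcal L^2/(Cm).$$
Hence $\mathcal L\to0$ and $M\to\infty$. By (9) and the second bound of (10),
$$f(x)\le C-(1-C\kappa^n)M\to-\infty$$
when $\kappa$ is small. Exchanging the labels gives the reverse case. ∎

### A.5 Models That Do Not Collapse

**Proof of Proposition 5.1.** Write $A=A_++A_-$. In each model we prove a lower bound on the cost in terms of $A(f_m)$, and a matching upper bound in terms of $A(f')$ for any $f'(x)=w\cdot x$. The proof of Theorem 4.2 then applies.

(a) The scores are $s_e=\sqrt\rho\,a_e+\sqrt\mu\,b$, at cost $|a|^2+b^2$. An unseen token has $a_e=0$. The constraints force $\rho a_i^2\ge(1-y_if_m(x_i))_+^2$, so the cost is at least $(1-o(1))mA(f_m)/\rho$. Taking $b=0$, we can realize $f'$ at cost $(A(f')+o(1))m/\rho$.

(b) We have $|h(u_i)-h(0)|\le\Pi|u_i|$. By (4), the cost is at least $L\big((1-o(1))mA(f_m)\big)^{1/L}$.

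Conversely, take $B=1+\max|f'|$. A path with weights $t$ and first bias $B/t^k$ maps the input $a$ to $(t^na+B)_+$. It gives an unseen token the score $B$. It gives private token $i$ the score $B+y_i(1-y_if'(x_i))_+$, using an input of size $(1-y_if'(x_i))_+/t^n$. With a second, negative path of unit weights, the common tokens can be given the scores $w-Bw^0$ at cost $O(1)$. The test score is then $f'$, and $t^{2L}=mA(f')$ gives total cost $(L+o(1))(mA(f'))^{1/L}$. ∎
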